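# Either Order, but Two Time Scales: Exact Convergence Conditions for the Critic-Actor Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhatnagar, Borkar and Guin showed that the tabular actor-critic algorithm, run with its time scales reversed, approaches a set of $\epsilon$-optimal policies if the actor's projection radius is large. We determine the step-sizes for which these same recursions converge. For monotone non-summable step-sizes that satisfy a doubling condition and have a limiting ratio, convergence on every Markov decision process holds if and only if both step-sizes are $o(1/\log n)$ and their ratio tends to $0$ or $\infty$. For every radius, the limit is then the best value attainable in the policy class. The policy error is almost surely $O(b(n)\log n)$, where $b(n)$ is the actor's step-size, and this order cannot be improved. On a given problem, a sufficiently small or large constant ratio is enough. However, for every constant ratio there is a problem on which the iterates oscillate forever with positive probability.

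## I. Introduction

The actor-critic algorithm [1] couples a recursion for the value function, with step-size $a(n)$, to a recursion for the policy, with step-size $b(n)$. Konda and Borkar [2] analysed its tabular form when $b(n)=o(a(n))$. Bhatnagar, Borkar and Guin [3] considered Algorithm 3 of [2], whose policy parameters are projected onto an interval $[-R,R]$, in the opposite regime $a(n)=o(b(n))$. They named it the critic-actor algorithm. Their main result, Theorem 5 of [3], says that the iterates approach an $\epsilon$-optimal set once $R$ is large enough. It assumes square-summable step-sizes and balance conditions on the asynchronous updates, which exclude $n^{-\alpha}$ for $\alpha<1$. It gives no rate.

Two later papers are close to the present one. Guin and Bhatnagar [4] treat both orders for stochastic shortest path problems, under the step-size conditions of [3]. They describe the actor's equilibria by the signs of the advantages, derive a balance equation at equilibrium, and bound the bias by $O(e^{-2R})$. Singh, Borkar and Moulines [5] give finite-time bounds for a related online recursion with a fast critic. They identify its limit as the best policy in the constrained class, and obtain almost sure rates $O(n^{-1}\log n)$ for the policy and $O(n^{-1/2}\log n)$ for the critic. Finite-time results are also known for other schemes, including an average reward critic-actor with function approximation [6] and actors coupled to a one-step critic [7], [8].

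We ask which of the hypotheses of [3] the algorithm needs. Theorem 11 shows that, for every $R>0$ and in either order, it converges to the best value in its class as soon as both step-sizes are $o(1/\log n)$. The updates may be unbalanced and history dependent, and the ratio $a(n)/b(n)$ need only stay beyond a problem-dependent threshold. The theorem also gives the policy error $O(b(n)\log n)$. Section V shows that this rate, the logarithmic condition and the separation of time scales are all sharp. The resulting equivalence is Theorem 16.

The description of the limit in Section II is essentially that of [4], [5]. The sufficiency of $o(1/\log n)$ steps for controlling bounded noise, and the method of trapping a recursion near an attractor, are classical [9]. Oscillations are known for other asynchronous policy iteration schemes, where they come from the order or the unequal frequencies of the updates [10], [11]. In our example all relevant components are updated equally often, and the oscillation is driven by the projection.

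## II. The Basic Framework

Consider a Markov decision process (MDP) with finite state space $S$, finite action space $U$ with $|U|\ge2$, transition probabilities $p(i,u,j)$, costs $g(i,u,j)$ and discount factor $\gamma\in(0,1)$. Its optimal value function is $V^*$. All norms are maximum norms. For $V\in\mathbb R^S$, put
$$Q_V(i,u)=\sum_jp(i,u,j)\big(g(i,u,j)+\gamma V(j)\big),\qquad k_{iu}(V)=Q_V(i,u)-V(i).$$

Fix a radius $R>0$ (denoted $\theta_0$ in [3]) and let $\Theta=[-R,R]^{S\times U}$. For $\theta\in\Theta$, define
$$\pi_\theta(i,u)=\frac{e^{\theta(i,u)}}{\sum_ve^{\theta(i,v)}},\qquad T_\theta V(i)=\sum_u\pi_\theta(i,u)Q_V(i,u).$$
Let $P_\theta$ be the transition matrix of $\pi_\theta$. The value function $V_\theta$ of $\pi_\theta$ is the fixed point of $T_\theta$, and is smooth in $\theta$.

Let $\hat TV(i)=\min_{\theta\in\Theta}T_\theta V(i)$. This is the Bellman operator of an MDP whose actions are the rows of $\theta$. It is therefore a $\gamma$-contraction, its fixed point is $\hat V(i)=\min_{\theta\in\Theta}V_\theta(i)$, and
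$$\gamma\min_j(V-\hat V)(j)\le\hat TV(i)-\hat V(i)\le\gamma\max_j(V-\hat V)(j).\tag{1}$$

Say that $\theta$ is *aligned* with $V$ if $\theta(i,u)=-R\,\mathrm{sign}\,k_{iu}(V)$ whenever $k_{iu}(V)\ne0$. Let $\hat\Theta$ be the set of parameters aligned with $\hat V$, and let
$$h(x)=\min_{|t|\le R}e^tx=e^{-R}x^+-e^Rx^-.$$

**Lemma 1.**

(i) $\hat TV(i)$ is the unique root $v$ of $\sum_uh(Q_V(i,u)-v)=0$. If $V(i)\ge\hat TV(i)$, then
$$\sum_uh(k_{iu}(V))\le-e^R\big(V(i)-\hat TV(i)\big).$$

(ii) The following are equivalent: $\theta\in\hat\Theta$; $V_\theta=\hat V$; $\theta$ is aligned with $V_\theta$.

*Proof.* (i) The sum is continuous and strictly decreasing in $v$, and has a root $v\ge\min_uQ_V(i,u)$. At this root, $\min_\theta\sum_ue^{\theta(i,u)}(Q_V(i,u)-v)=0$. Dividing by $\sum_ue^{\theta(i,u)}$ gives $\min_\theta T_\theta V(i)=v$. To the right of the root, the term with the smallest $Q_V(i,u)$ has slope $-e^R$ and the other terms decrease. This proves the inequality.

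(ii) Alignment with $V$ means that $\sum_ue^{\theta(i,u)}k_{iu}(V)=\sum_uh(k_{iu}(V))$ for all $i$. The left sides all vanish exactly when $V=V_\theta$, and the right sides exactly when $V=\hat V$. Take $V=\hat V$ and $V=V_\theta$ in turn. ∎

Thus $\hat TV(i)$ is the expectile [12] of $Q_V(i,\cdot)$ at level $1/(1+e^{2R})$, the kind of backup used in implicit Q-learning [13]. The worst-case loss from using it can be computed exactly.

**Proposition 2.** Let $0\le g\le1$ and $q=(|U|-1)/(e^{2R}+|U|-1)$. Then
$$0\le\hat V(i)-V^*(i)\le\frac{q}{(1-\gamma)(1-\gamma+\gamma q)},$$
and the upper bound is attained by an MDP with two states.

*Proof.* At each state, give one optimal action the parameter $R$ and all other actions $-R$. The optimal action then has probability $1-q$. Hence $x=\max_i(V_\theta-V^*)(i)$ satisfies $x\le(1-q)\gamma x+q/(1-\gamma)$, which gives the bound.

For equality, let one action keep state $0$ in place at no cost. Let all other actions cost $1$ and lead to an absorbing state with cost $1$. A policy that leaves $0$ with probability $q'$ has value $q'/((1-\gamma)(1-\gamma+\gamma q'))$ there. This increases with $q'$, and $q'\ge q$ on $\Theta$. ∎

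## III. The Critic-Actor Algorithm

Start from a fixed $(V_0,\theta_0)\in\mathbb R^S\times\Theta$. At step $n$, a state $Y_n$ is selected and an action $\phi_n$ is drawn from $\pi_{\theta_n}(Y_n,\cdot)$. A pair $Z_n\in S\times U$ is then selected. Finally, states $\xi_n$ and $\eta_n$ are drawn whose conditional laws, given everything so far, are $p(Y_n,\phi_n,\cdot)$ and $p(Z_n,\cdot)$.

The selections may depend on the history, and $\xi_n,\eta_n$ need not be independent. This includes the sampling model of [3]. It also includes a single trajectory, for which $Z_n=(Y_n,\phi_n)$ and $\xi_n=\eta_n=Y_{n+1}$.

Let $\nu_1(i,n)$ and $\nu_2(i,u,n)$ count the selections of $i$ and $(i,u)$ before step $n$, and set
$$\alpha_n(i)=a(\nu_1(i,n))I\{Y_n=i\},\qquad\beta_n(i,u)=b(\nu_2(i,u,n))I\{Z_n=(i,u)\}.$$
With $\Gamma$ the projection onto $[-R,R]$, the recursions of [2], [3] are
$$V_{n+1}(i)=V_n(i)+\alpha_n(i)\big[g(i,\phi_n,\xi_n)+\gamma V_n(\xi_n)-V_n(i)\big],\tag{2}$$
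$$\theta_{n+1}(i,u)=\Gamma\Big(\theta_n(i,u)+\beta_n(i,u)\big[V_n(i)-g(i,u,\eta_n)-\gamma V_n(\eta_n)\big]\Big).\tag{3}$$

Put $\delta_n=T_{\theta_n}V_n-V_n$. For the selected components, write the two brackets as $\delta_n(i)+M^1_n$ and $-k_{iu}(V_n)+M^2_n$. Along the successive updates of any one component, the corresponding noise terms form a martingale difference sequence.

## IV. Convergence of the Scheme

For a sequence $z$, write $z[m,n)=\sum_{l=m}^{n-1}z_l$. Let $A_i[m,n)$ and $B_{iu}[m,n)$ be these sums for $\alpha_l(i)$ and $\beta_l(i,u)$. For two functions of an interval, write $X\preceq X'$ if
$$\limsup_{m\to\infty}\ \sup_{n\ge m}\big(X[m,n)-X'[m,n)\big)\le0.$$

**Assumption 1 (Step-Sizes).** The sequences $a(n),b(n)$ are positive, eventually non-increasing and tend to zero. Moreover:

(i) $\sum_na(n)=\sum_nb(n)=\infty$;

(ii) $\sup_na(n)/a(2n)<\infty$ and $\sup_nb(n)/b(2n)<\infty$.

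Throughout this section we also assume that
$$(a(n)+b(n))\log n\to0.\tag{4}$$

**Assumption 2 (Frequent Updates).** Almost surely there is a finite, possibly random, $K\ge1$ such that the following hold for all $i,u$.

(i) For large $n$, both $\nu_1(i,n)$ and $\nu_2(i,u,n)$ are at least $n/K$, and $a(\nu_1(i,n))\le Ka(n)$, $b(\nu_2(i,u,n))\le Kb(n)$.

(ii) $a[m,n)\preceq KA_i[m,n)$ and $b[m,n)\preceq KB_{iu}[m,n)$.

By Assumption 1(ii), the step-size bounds in (i) follow from the bounds on the counts after enlarging $K$.

Call a schedule $\{Y_n,Z_n\}$ *regular* if there are constants $d,\kappa>0$ such that, given any history, each component is selected within the next $d$ steps with probability at least $\kappa$. Periodic sweeps and independent sampling from fixed laws of full support are regular. So is a single trajectory if the uniform policy gives an irreducible chain, because $\pi_\theta$ is bounded away from zero on $\Theta$.

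A step of (2) with $\alpha_n(i)\le1$ preserves any bound $\|V\|\le C$ with $C\ge\|g\|/(1-\gamma)$. There are boundedly many other steps. Hence $V_n$, $M_n^1$ and $M_n^2$ are bounded by deterministic constants.

**Lemma 3.** Let $c(n)>0$ be non-increasing for $n\ge m_0\ge2$, let $X_n$ be martingale differences with $|X_n|\le\sigma$, and let $s_m>0$ be deterministic. With probability at least $1-2/(m_0-1)$, also conditionally on the past at $m_0$,
$$\Big|\sum_{l=m}^{n-1}c(l)X_l\Big|\le s_m\,c[m,n)+\frac{\sigma^2c(m)\log m}{s_m}\qquad\text{for all }n\ge m\ge m_0.$$
In particular, almost surely this holds for all large $m$ and all $n\ge m$.

*Proof.* Fix $m$ and let $t=2s_m/(\sigma^2c(m))$. By Hoeffding's lemma, $\exp\big(t\sum_{l=m}^{n-1}c(l)(\pm X_l-s_m)\big)$ is a supermartingale in $n$ for each sign. It exceeds $m^2$ at some time with probability at most $m^{-2}$. Sum over $m$ and the two signs. ∎

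**Lemma 4.** Under Assumption 1 and (4), a regular schedule satisfies Assumption 2 with a deterministic $K$. This $K$ is unchanged when $a$ or $b$ is multiplied by a constant. Also, the assumptions of [3] imply Assumptions 1, 2 and (4).

*Proof.* We argue for the critic; the actor is treated identically. Let $I_t$ indicate that $i$ is selected in $[td,(t+1)d)$. Its conditional mean is at least $\kappa$, so the martingale strong law gives Assumption 2(i). An update in a late block $t$ has step-size at least $c(t)=a((t+1)d)$. Apply Lemma 3 to the centred $I_t$ with $s_m=\kappa/2$. Since $d\,c(t)\ge a[(t+1)d,(t+2)d)$, we obtain $a[m,n)\preceq(2d/\kappa)A_i[m,n)$.

The assumptions of [3] contain our Assumption 1 and the bounds on the counts. They also contain square summability, which with monotonicity gives $a(n),b(n)=o(n^{-1/2})$, and hence (4).

Finally, let $\bar a(n)=\sum_i\alpha_n(i)$, which is eventually at least $a(n)$. Assumption 2(ii) of [3] requires, for each $x>0$, that all ratios $A_i/A_j$ converge along windows of $\bar a$-length $x+o(1)$. Thus each share $A_i/x$ has a positive limit. Splitting a window of length $1$ into $r$ equal parts shows that this limit is the same for $x=1/r$ as for $x=1$. Take $K$ larger than the reciprocals of these limits. Cutting an arbitrary interval into windows of length $1/r$, and letting $r\to\infty$, gives Assumption 2(ii). ∎

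For the rest of this section, Assumption 2 is in force and all statements hold almost surely. Applying Lemma 3 along the updates of each component, and using (4), gives for every $s>0$
$$\Big|\sum_{l=m}^{n-1}\alpha_l(i)M^1_l\Big|\preceq sA_i[m,n),\qquad\Big|\sum_{l=m}^{n-1}\beta_l(i,u)M^2_l\Big|\preceq sB_{iu}[m,n).\tag{5}$$
The next lemma is a one-sided form of the contraction argument for asynchronous iterations [14].

**Lemma 5.** Let $W_n\in\mathbb R^S$ be bounded, with $W_{n+1}-W_n\to0$ and
$$W_{n+1}(i)=W_n(i)+\alpha_n(i)d_n(i)+e_n(i),\qquad e(i)[m,n)\preceq sA_i[m,n).$$
Let $r\ge0$ and $w=\limsup_n\max_jW_n(j)$.

(i) Suppose that $c>s$ and that, for large $n$, $d_n(i)\le-c$ whenever $W_n(i)\ge\gamma\max_jW_n(j)+r$. Then $w\le r/(1-\gamma)$.

(ii) If $d_n(i)\le\gamma\max_jW_n(j)-W_n(i)+r+o(1)$, then $w\le(r+s)/(1-\gamma)$.

*Proof.* (i) Fix $y>\gamma w+r$. If $m$ is large and $W_l(i)>y$ for $m\le l<n$, then
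$$W_n(i)\le W_m(i)-(c-s)A_i[m,n)+o(1).$$
Since $A_i[m,n)\to\infty$ as $n\to\infty$, every late excursion above $y$ ends. Such excursions start at $y+o(1)$, so $\limsup_nW_n(i)\le y$. Hence $w\le\gamma w+r$.

(ii) Apply (i) with $c=s+t$ and with $r+s+2t$ in place of $r$, and let $t\downarrow0$. ∎

Applying (ii) to $\pm V_n$ gives $\limsup_n\|V_n\|\le\|g\|/(1-\gamma)$. The brackets in (2) and (3) are therefore eventually bounded in absolute value by
$$G=1+2\|g\|/(1-\gamma).$$

We handle the projection through Lindley's recursion. If $0\le D_{l+1}\le(D_l+z_l)^+$, induction gives
$$D_n\le\max\Big\{D_m+z[m,n),\ \max_{m<l\le n}z[l,n)\Big\}.\tag{6}$$
Suppose that $x_{l+1}=\Gamma(x_l+z_l)$, $x'_{l+1}=\Gamma(x'_l+z'_l)$ and $x_m=x'_m$. Applying (6) to $(x_l-x_l')^\pm$ gives
$$|x_n-x'_n|\le\max_{m\le l\le n}\big|(z-z')[l,n)\big|.\tag{7}$$

### A. Convergence of the Faster Recursion

For a frozen critic, the equilibrium of the actor is discontinuous in $V$. We therefore track it only away from ties.

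**Lemma 6.** Suppose that $a(n)\le\rho b(n)$ for large $n$, and let $\epsilon>\epsilon_0:=4K\sqrt{GR\rho}$. Then $\theta_n(i,u)\to-R$ along the times at which $k_{iu}(V_n)\ge\epsilon$, and $\theta_n(i,u)\to R$ along those at which $k_{iu}(V_n)\le-\epsilon$.

*Proof.* By symmetry, consider times $n$ with $k_{iu}(V_n)\ge\epsilon$. Let $T=4R/\epsilon_0$, and let $m$ be the largest index with $B_{iu}[m,n)\ge T$. Then $m\to\infty$ and $B_{iu}[m,n)\to T$.

Assumption 2 gives $A_j\preceq K^2\rho B_{iu}$ for every $j$. Since $k_{iu}$ is $2$-Lipschitz, for $m\le l\le n$ we have
$$k_{iu}(V_l)\ge\epsilon-2GK^2\rho T-o(1)=\epsilon-\epsilon_0/2-o(1).$$
Let $z_l$ be the increment in (3) before projection. By (5) with $s<\epsilon-\epsilon_0$,
$$z[l,n)\le-(\epsilon_0/2)B_{iu}[l,n)+o(1)$$
uniformly in $l\in[m,n]$. Apply (6) to $D_l=\theta_l(i,u)+R$. As $D_m\le2R=\epsilon_0T/2$, it follows that $D_n\to0$. ∎

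**Lemma 7.** Suppose that $a(n)\ge\rho b(n)$ for large $n$, and let $\ell$ be a Lipschitz constant of $\theta\mapsto V_\theta$. Then
$$\limsup_n\|V_n-V_{\theta_n}\|\le\frac{\ell GK^2}{\rho(1-\gamma)}.$$

*Proof.* For $W_n=V_n-V_{\theta_n}$ we have $\delta_n=\gamma P_{\theta_n}W_n-W_n$. Also
$$\sum_{l=m}^{n-1}\|V_{\theta_{l+1}}-V_{\theta_l}\|\preceq(\ell GK^2/\rho)A_i[m,n).$$
Apply Lemma 5(ii) to $\pm W_n$, using (5) for the noise. ∎

### B. Convergence of the Slower Recursion

We first bring the critic close to $\hat V$ in each order. We then show that closeness forces exact convergence.

**Lemma 8.** Under the hypothesis of Lemma 6, $\limsup_n\|V_n-\hat V\|\le|U|\epsilon_0/(1-\gamma)$.

*Proof.* Let $W_n=V_n-\hat V$. By (1),
$$\delta_n(i)\ge\hat TV_n(i)-V_n(i)\ge\gamma\min_jW_n(j)-W_n(i).$$
Lemma 5(ii) applied to $-W_n$ gives $\liminf_n\min_jW_n(j)\ge0$.

Now fix $\epsilon>\epsilon_0$. For large $n$ and all $i,u$,
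$$e^{\theta_n(i,u)}k_{iu}(V_n)\le h(k_{iu}(V_n))+e^R\epsilon.$$
This is immediate if $|k_{iu}(V_n)|<\epsilon$, and follows from Lemma 6 otherwise.

Let $t>0$ and suppose that $W_n(i)\ge\gamma\max_jW_n(j)+|U|\epsilon+t$. Then $V_n(i)-\hat TV_n(i)\ge|U|\epsilon+t$ by (1). Lemma 1(i) now gives $\sum_ue^{\theta_n(i,u)}k_{iu}(V_n)\le-e^Rt$, so $\delta_n(i)\le-t/|U|$. Apply Lemma 5(i), and let $t\downarrow0$ and $\epsilon\downarrow\epsilon_0$. ∎

**Lemma 9.** For every $\epsilon>0$ there is $\rho<\infty$, depending only on $\epsilon$, the MDP, $R$ and $K$, with the following property. If $a(n)\ge\rho b(n)$ for large $n$, then $\limsup_n\|V_n-\hat V\|\le\epsilon$.

*Proof.* The constants $c,C,C'>0$ below depend only on the MDP, $R$ and $K$. As in [2], [4], we use the Lyapunov function $J(\theta)=\sum_i(V_\theta-\hat V)(i)$. Differentiating $V_\theta=T_\theta V_\theta$ gives
$$\frac{\partial J}{\partial\theta(i,u)}=w_\theta(i)\,\pi_\theta(i,u)\,k_{iu}(V_\theta),\qquad w_\theta^\top=\mathbf 1^\top(I-\gamma P_\theta)^{-1}\ge\mathbf 1^\top.$$
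With $k=k_{iu}(V_\theta)$, define
$$F(\theta)=\sum_{i,u}\Big(k^+\min\{k^+,R+\theta(i,u)\}+k^-\min\{k^-,R-\theta(i,u)\}\Big).$$
This function is continuous and non-negative. By Lemma 1(ii), it vanishes exactly where $J$ does.

Let $\rho\ge2K$ and $t=1/\rho$. Cut time into consecutive blocks $[m,n)$ with $b[m,n)\to t$. In a late block, $t/(2K)\le B_{iu}[m,n)\le2Kt\le1$, and Lemma 7 gives $\|V_l-V_{\theta_m}\|\le Ct$. By (5) and (7),
$$\Big|\theta_n(i,u)-\Gamma\big(\theta_m(i,u)-k_{iu}(V_{\theta_m})B_{iu}[m,n)\big)\Big|\le Ct^2.$$
The projected step in this display moves the coordinate against the sign of $k$ by $\min\{|k|B_{iu},D\}\ge B_{iu}\min\{|k|,D\}$, where $D$ is its distance to the relevant endpoint. Taylor's formula therefore gives
$$J(\theta_n)\le J(\theta_m)-ctF(\theta_m)+Ct^2.$$

So $J$ falls by a fixed amount in every late block that starts with $F>C't$, and it varies by at most $Ct$ within any late block. Hence
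$$\limsup_nJ(\theta_n)\le\max\{J(\theta):F(\theta)\le C't\}+Ct.$$
By compactness, the right side tends to zero as $\rho\to\infty$. Since $\|V_\theta-\hat V\|\le J(\theta)$, Lemma 7 completes the proof. ∎

Let $\Delta$ be the smallest non-zero value of $|k_{iu}(\hat V)|$, with $\Delta=\infty$ if there is none. Ties are allowed. Put
$$\varepsilon_n=\sup_{l\ge n}\Big(\sqrt{a(l)\log l}+b(l)\log l\Big).$$

**Proposition 10.** On the event $\limsup_n\|V_n-\hat V\|<\Delta/2$, we have
$$V_n\to\hat V,\qquad\mathrm{dist}(\theta_n,\hat\Theta)+\|V_{\theta_n}-\hat V\|=O(b(n)\log n).\tag{8}$$
If moreover $na(n)\to\infty$, then
$$\|V_n-\hat V\|=O(\varepsilon_n).\tag{9}$$

*Proof.* Constants may now depend on the sample path. Take a pair with $k_{iu}(\hat V)\ne0$. Eventually $k_{iu}(V_n)$ has the same sign as $k_{iu}(\hat V)$ and modulus at least $2c$, for some rational $c>0$. Let $D_l$ be the distance of this coordinate from $-R\,\mathrm{sign}\,k_{iu}(\hat V)$ after its $l$-th update. For $m_0$ large, (6) and Lemma 3 with $s_m=c$ give
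$$D_l\le\max\Big\{C-c\,b[m_0,l),\ \max_{m_0<m\le l}\big(Cb(m)\log m-c\,b[m,l)\big)\Big\}.$$
The first entry is eventually negative. For $m\le l/2$ we have $b[m,l)\ge m\,b(2m)\ge c'm\,b(m)$, so these entries are negative if $m_0$ is large. The remaining entries are at most $C'b(l)\log l$ by Assumption 1(ii).

Taking $l=\nu_2(i,u,n)$ gives the bound on $\mathrm{dist}(\theta_n,\hat\Theta)$. The bound on $V_{\theta_n}$ follows from Lemma 1(ii) and Lipschitz continuity.

Next, let $W_n=V_n-\hat V$. Then
$$\delta_n=\gamma P_{\theta_n}W_n-W_n+r_n,\qquad r_n=T_{\theta_n}\hat V-\hat V=O(b(n)\log n).$$
Lemma 5(ii) applied to $\pm W_n$ gives $W_n\to0$. This proves (8).

For (9), fix $i$ and a large $m$, and put $e_l=\alpha_l(i)(M^1_l+r_l(i))$. Apply Lemma 3 along the updates of $i$, with $s_l=\sqrt{a(l)\log l}$. It gives
$$|e[m',n)|\le y\,(1+A_i[m',n))\quad\text{for }m\le m'\le n,\qquad\text{where }y=C\varepsilon_m.$$
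Define $E_m=0$ and $E_{l+1}=(1-\alpha_l(i))E_l+e_l$. An excursion of $E_l$ above $y$ starts at a height of at most $3y$. It then gains at most $-yA_i+y(1+A_i)=y$. The same holds for $-E_l$, so $|E_n|\le4y$.

Let $w(m)=\sup_{n\ge m}\|W_n\|$. Solving the linear recursion for $W_n(i)-E_n$ gives
$$|W_n(i)|\le\big(\gamma+(1-\gamma)e^{-A_i[m,n)}\big)w(m)+4y.$$
Cut $[m,2m]$ into a fixed number $r$ of nearly equal parts. Since $na(n)\to\infty$, for large $m$ each part has $A_i\ge\log2$ for all $i$. Applying the last bound to the parts in succession gives
$$w(2m)\le\Big(\frac{1+\gamma}2\Big)^rw(m)+4rC\varepsilon_m.$$
By Assumption 1(ii), $\varepsilon_m\le C_1\varepsilon_{2m}$. Choose $r$ with $C_1((1+\gamma)/2)^r\le1/2$. Then $w(m)/\varepsilon_m$ is bounded along powers of two, and hence for all $m$ by monotonicity. ∎

We can now state the main convergence theorem.

**Theorem 11.** Let Assumptions 1 and 2 and condition (4) hold, and let $R>0$ be arbitrary. Put
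$$\rho_-=\frac{(1-\gamma)^2\Delta^2}{64\,|U|^2K^2GR}.$$
There is $\rho_+<\infty$, depending only on the MDP, $R$ and $K$, such that the following holds almost surely. If
$$\limsup_n\frac{a(n)}{b(n)}<\rho_-\qquad\text{or}\qquad\liminf_n\frac{a(n)}{b(n)}>\rho_+,$$
then $(V_n,\theta_n)$ converges to $\{\hat V\}\times\hat\Theta$ and satisfies (8). It also satisfies (9) if $na(n)\to\infty$. In particular, these conclusions hold almost surely on every MDP when $a(n)/b(n)$ tends to $0$ or to $\infty$.

*Proof.* Lemma 8 in the first case, and Lemma 9 in the second, give $\limsup_n\|V_n-\hat V\|<\Delta/2$. Apply Proposition 10. ∎

**Remark 12.** Theorem 5 of [3] follows from Theorem 11, Lemma 4 and Proposition 2, the last after an affine change of the costs. The radius it requires is now known exactly. For costs in $[0,1]$ and $0<\epsilon<1/(1-\gamma)$, the limit is $\epsilon$-optimal on every MDP if and only if
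$$e^{2R}\ge\frac{(|U|-1)(1-\epsilon(1-\gamma))}{\epsilon(1-\gamma)^2}.$$

On a regular schedule, Theorem 11 covers $a(n)\asymp n^{-\alpha}$ and $b(n)\asymp n^{-\beta}$ for all distinct $\alpha,\beta\in(0,1]$. This includes the power-law step-sizes used in the experiments of [3]. It also covers $a(n)=\rho b(n)$ for small or large $\rho$.

The choice $a(n)\asymp n^{-1}\log n$, $b(n)\asymp n^{-1}$ gives the two rates of [5]. The choice $a(n)\asymp n^{-1}\log\log n$, $b(n)\asymp(n\log n)^{-1}$ improves them to $O(1/n)$ for the policy and $O(\sqrt{\log n\,\log\log n/n})$ for the critic. In the critic-actor order, $a(n)\asymp(n\log n)^{-1}$ and $b(n)\asymp n^{-1}$ give a policy error of $O(n^{-1}\log n)$.

## V. Necessity of the Conditions

### A. The Logarithmic Condition and the Rate

**Proposition 13.** Let Assumption 1 hold and let the schedule be regular. Take $S=U=\{0,1\}$, $p\equiv1/2$ and $g(i,u,j)=u+2j$. If $(V_n,\theta_n)\to\{\hat V\}\times\hat\Theta$ with positive probability, then (4) holds. Moreover, almost surely on that event,
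$$\limsup_n\frac{V_{\theta_n}(0)-\hat V(0)}{b(n)\log n}>0.$$

*Proof.* Let $q=1/(1+e^{2R})<1/2$. Then $\hat V\equiv(1+q)/(1-\gamma)$, and for some $c>0$,
$$V_\theta(0)-\hat V(0)\ge T_\theta\hat V(0)-\hat V(0)=\pi_\theta(0,1)-q\ge c\,(R-\theta(0,0)).\tag{10}$$

The next states used in the successive updates of a given component are independent fair bits. Divide the updates numbered from $l/2$ to $l$ into blocks of length $\lfloor\frac12\log_2l\rfloor$. The probability that no block consists only of ones is at most $\exp(-c\sqrt l/\log l)$. By the Borel–Cantelli lemma, such a block exists for all large $l$.

Suppose that $V_n\to\hat V$. When the next state is $1$, the bracket in (2) is eventually at least $1/2$, and the bracket in (3) for the pair $(0,0)$ is eventually at most $-1/2$. A block of ones for the critic thus raises $V_n(0)$ by at least $c\,a(l)\log l$, which forces $a(l)\log l\to0$.

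A block of ones for the pair $(0,0)$ ends at a time $n$ with
$$R-\theta_n(0,0)\ge\min\{2R,\ c\,b(l)\log l\}.$$
Convergence of $\theta_n$ to $\hat\Theta$ therefore forces $b(l)\log l\to0$. Regularity and the strong law give $l/2\le n\le Cl$, so $b(n)\log n\le C'b(l)\log l$. The last claim now follows from (10). ∎

### B. The Separation of Time Scales

The mechanism of our example is as follows. When the value of a state's successor jumps up, both actions at the state look worse than its current value. The parameter of the bad action is held at $-R$, so only that of the good action falls. The bad action gains probability and the value overshoots. On a ring of states, the jump is passed on forever.

Fix $\gamma\in(1/2,1)$ and $\rho\in(0,\infty)$. Let $f(s)=1/(1+e^s)$ and put
$$L=2R,\qquad\mu=\min\{\gamma,3/5\},\qquad\omega=\sqrt{2\log2},\qquad\zeta=(2\mu-1)\omega/4,$$
$$\lambda=f(L)/\zeta,\qquad N=4+\lceil3\omega/(\lambda\zeta)\rceil,\qquad\bar g=\rho/\lambda^2.$$
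Note that $1.17<\omega<1.18$ and $0<\zeta\le\omega/20$.

The states are $\mathbb Z/N\mathbb Z$ and an absorbing state $\dagger$ with zero cost. At a ring state $i$, action $u\in\{0,1\}$ costs $\bar gu$. Both actions lead to $i-1$ with probability $\mu/\gamma$, and to $\dagger$ otherwise. Thus $V^*=0$, and on the ring
$$\hat V=\bar gf(L)/(1-\mu)\le3\bar ge^{-2R}.$$

The schedule has period $2N+2$. In each period, $Z_n$ visits every pair once, while $Y_n$ visits every ring state once and spends its other steps at $\dagger$. In period $m$, each ring coordinate is therefore updated once, with step-size $a(m)$ or $b(m)$.

Write $s_i=\theta(i,0)-\theta(i,1)$. When $a(m)/b(m)\to\rho$, the mean dynamics on the ring are
$$\frac{dV(i)}{dt}=\mu V(i-1)-V(i)+\bar gf(s_i),\qquad\frac{d\theta(i,u)}{dt}=\frac{V(i)-\mu V(i-1)-\bar gu}{\rho},\tag{11}$$
with outward motion of $\theta$ stopped at $\pm R$. We use the standard facts about such projected ODEs with a Lipschitz vector field [15]. Solutions are unique and depend continuously on the initial point. Projected Euler schemes converge to them, uniformly over bounded time intervals and bounded sets of initial points.

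Put $x_i=\lambda(V(i)-\mu V(i-1))/\rho$, an invertible linear change of variables, and rescale time by $t=\lambda\tau$. Then (11) becomes
$$\dot x_i=d_i-\mu d_{i-1},\qquad d_i=f(s_i)-\lambda x_i,\qquad\dot\theta(i,u)=x_i-u/\lambda,\tag{12}$$
with the same projection.

Let $H_k$ decrease linearly from $H_2=3\omega$ to $H_{N-2}=3\zeta/2$, so that $H_k-H_{k+1}\le\lambda\zeta$. Let $\mathcal C_j$ be the compact set on which $\theta(i,1)=-R$ for all $i$ and:

- (a) $-3\omega/2\le x_j\le-\omega$ and $L/10\le s_j\le L/5$;
- (b) $|x_{j-1}-\omega|\le\zeta$ and $s_{j-1}\ge L/2$;
- (c) $\zeta/2\le x_{j-k}\le H_k$ and $s_{j-k}=L$, for $2\le k\le N-2$;
- (d) $\zeta/4\le x_{j+1}\le2\zeta$ and $s_{j+1}=L$.

**Lemma 14.** Let $L$ be large enough, depending only on $\gamma$. Every solution of (12) that starts in $\mathcal C_j$ lies in $\mathcal C_{j+1}$ at some time $\tau_*\in[L/3,L]$, with all inequalities in (a)–(d) strict. Each coordinate that $\mathcal C_{j+1}$ requires to be on the boundary is there throughout $[\tau_*-1,\tau_*]$, with strictly outward drift. Moreover, $s_j<1/2$ at some time before $\tau_*$.

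*Proof.* All estimates are as $L\to\infty$, uniformly over the starting point and the indices. Let $\tau_*$ be the first time at which $s_{j+1}=3L/20$ or $\tau=L$.

*Step 1: a priori bounds.* Consider the solution for as long as $|x_i|\le4$ for all $i$ and $s_i\ge L/10$ for all $i\ne j$. Since $1/\lambda>4$, every $\theta(i,1)$ stays at $-R$. So $s_i$ moves in $[0,L]$ with drift $x_i$. For $i\ne j$ we have $|d_i|\le e^{-L/10}+4\lambda=o(1/L)$. Hence
$$\begin{aligned}x_i&=x_i(0)+o(1)\quad\text{for }i\ne j,j+1,\\ x_{j+1}+\mu x_j&=x_{j+1}(0)+\mu x_j(0)+o(1),\\ \dot x_j&=f(s_j)+o(1/L).\end{aligned}\tag{13}$$

Define the energy $E=x_j^2/2+\log(1+e^{-s_j})$. Then $\dot E=x_j\dot x_j-f(s_j)\dot s_j$. This is $o(1/L)$ except while $s_j=0$ and $x_j<0$, when it is $x_j/2+o(1/L)$. So $E$ is conserved up to $o(1)$, apart from losses at $s_j=0$.

It follows that $|x_j|\le3\omega/2+o(1)$ and $|x_{j+1}|\le2\zeta+3\mu\omega+o(1)<3$. All other $x_i$ stay in $(0,3\omega+o(1)]$, so the corresponding $s_i$ do not decrease. The assumed bounds are thus never reached, and (13) holds on all of $[0,\tau_*]$.

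*Step 2: the overshoot at $j$.* Let $\tau_0$ be the first time at which $s_j=\sqrt L$. Until then $f(s_j)=o(1/L)$, so $x_j=x_j(0)+o(1)$, $x_{j+1}>0$ and $s_{j+1}=L$. Thus $\tau_0\le L/(5\omega)+o(L)$. Since $|x_{j+1}|\le4$, the time $\tau_*-\tau_0$ is at least a constant multiple of $L$.

We use two facts. If $s_j\le1$, then $\dot x_j\ge1/4$. If $s_j\ge1$ and $E\ge\log2-o(1)$, then $|x_j|\ge1/2$.

Since $E(0)\ge\omega^2/2=\log2$, the second fact shows that $s_j$ falls to $1$ within time $2\sqrt L$ of $\tau_0$. By the first fact, $x_j$ reaches $0$ at most $8$ time units later, say at $\tau_1$. If $s_j$ has touched $0$ by then, $s_j(\tau_1)=0$. Otherwise no energy has been lost, so $\log(1+e^{-s_j(\tau_1)})\ge\log2-o(1)$. In both cases,
$$s_j(\tau_1)=o(1),\qquad E(\tau_1)=\log2+o(1).$$

By the first fact, $x_j$ now becomes positive and $s_j$ reaches $1$ within $3$ time units. By the second, $x_j\ge1/2$ from then on. So $s_j$ returns to $\sqrt L$ at a time $\tau_2=\tau_0+O(\sqrt L)$. Conservation of energy gives $x_j=\omega+o(1)$ on $[\tau_2,\tau_*]$.

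*Step 3: the states $j+1$, $j$ and $j-1$.* By (13), on $[\tau_2,\tau_*]$ we have $x_{j+1}=-X+o(1)$, where
$$X=\mu(\omega-x_j(0))-x_{j+1}(0)\in\big[\omega+2\zeta,\ 3\omega/2-\zeta/4\big].$$
Here we used $2\mu\omega=\omega+4\zeta$ and $\mu\le3/5$. Also $s_{j+1}(\tau_2)=L-O(\sqrt L)$. Since $(1/5+17/20)/\omega<1$, the coordinate $s_{j+1}$ reaches $3L/20$ before time $L$, and
$$\tau_*-\tau_2=\frac{17L}{20X}+o(L)\ge\frac{17L}{30\omega}-o(L).$$
This gives (a) for $\mathcal C_{j+1}$, and $\tau_*\ge L/3$. It also gives $s_j(\tau_*)\ge17L/30-o(L)>L/2$, and hence (b).

The coordinate $s_{j-1}$ reaches $L$ by time $L/(2(\omega-\zeta))+o(L)\le10L/(19\omega)+o(L)$. This is less than $\tau_*-1$, because $10/19<17/30$. Together with (13), this gives (c) for $k=2$.

*Step 4: the remaining states.* By (13), $x_{j+2}$ stays within $o(1)$ of $[\zeta/2,3\zeta/2]$, which gives (d). Now let $i=j-k$ with $2\le k\le N-3$. Both $s_i$ and $s_{i-1}$ stay at $L$. As $f(L)=\lambda\zeta$,
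$$\dot x_i=\lambda(y-x_i),\qquad y=(1-\mu)\zeta+\mu x_{i-1}.$$
By (13), and since $1-\mu\ge2/5$ and $H_{k+1}\ge3\zeta/2$,
$$\zeta/2+\zeta/6\le y\le H_{k+1}-\zeta/6.$$
Since $\zeta/2\le x_i(0)\le H_{k+1}+\lambda\zeta$, we get $\zeta/2<x_i<H_{k+1}$ for $6<\tau\le\tau_*$. This proves the rest of (c).

Finally, the coordinates required to be on the boundary have drift $x_i>0$ at $R$, or $x_i-1/\lambda<0$ at $-R$. ∎

**Proposition 15.** Let $R=L/2$ be as large as Lemma 14 requires. Let the step-sizes satisfy Assumption 1, (4) and $a(n)/b(n)\to\rho$. From every initial condition, with positive probability, $V_n$ does not converge and, at every ring state $i$,
$$\pi_{\theta_n}(i,1)>1/3,\quad\text{and hence}\quad V_{\theta_n}(i)>\bar g/3,\qquad\text{infinitely often}.$$

*Proof.* We measure distances in the coordinates $(x,\theta)$.

*Step 1: Lemma 14 is robust.* Take a point of $\mathcal C_j$ and its time $\tau_*$. By continuous dependence, solutions from nearby points satisfy the strict inequalities at $\tau_*$ and pass through $\{s_j<1/2\}$. Their boundary coordinates are close to the boundary at $\tau_*-1$, and have outward drift bounded away from zero until $\tau_*$. So these coordinates are exactly on the boundary at $\tau_*$.

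By compactness, there is $r\in(0,1/20)$ with the following property. Every solution that starts within $r$ of $\mathcal C_j$ passes through $\{s_j<1/2\}$, and then lies in $\mathcal C_{j+1}$ at some time in $[L/3,L]$.

*Step 2: the iterates stay trapped.* Let $z_m$ be the vector of ring coordinates of $(V,\theta)$ at the start of period $m$, and let $\Phi$ be the vector field in (11). Then
$$z_{m+1}=\Gamma\big(z_m+a(m)[\Phi(z_m)+X_m+e_m]\big),$$
where $\Gamma$ acts only on $\theta$ and the $X_m$ are bounded martingale differences. The errors $e_m$ are bounded by a deterministic null sequence. Indeed, $b(m)/a(m)\to1/\rho$, the ring coordinates move by $O(a(m))$ within a period, and $V_n(\dagger)\to0$ deterministically.

Apply Lemma 3 to each coordinate, with a small constant $s_m$, and use (4). For every large $m_1$, given any history up to period $m_1$, the following has conditional probability at least $1/2$: the sums of $a(m)(X_m+e_m)$ over all later windows of $a$-length at most $\lambda(L+1)$ stay below a prescribed positive bound.

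On this event, (7) and Gronwall's inequality keep the iterates close to the noiseless Euler scheme. If the bound is small enough and $m_1$ is large, then for every $m\ge m_1$ the iterates stay within $r/2$ of the solution through $z_m$ for $\tau$-time $L+1$.

If also $z_{m_1}$ is within $r$ of $\mathcal C_0$, Step 1 and induction show that the iterates come within $r$ of $\mathcal C_1,\mathcal C_2,\dots$ in turn, forever. By (a) and (b), no $x_j$ converges. Also, each $s_j$ falls below $\log2$ infinitely often, and $f(\log2)=1/3$.

*Step 3: the trap can be reached.* Consider an auxiliary process in which the critic draws action $1$ at state $i$ with a prescribed probability $q_i$ in place of $f(s_i)$. Since $\pi_\theta>0$, a finite sequence of outcomes that has positive probability for this process also has positive probability for the algorithm.

First take $q_i=f(L)$ for all $i$. Lemma 5(ii) gives $V_n\to\hat V$, and the first part of the proof of Proposition 10 gives $\theta_n\to\hat\Theta$. At a late deterministic time, the auxiliary process is therefore close, with high probability, to the point $x_i\equiv\zeta$, $s_i\equiv L$.

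From that time, set $q_{-1}=1$ for $\tau$-time $J_1$ and $q_{-2}=1$ for $\tau$-time $J_2$, and then restore them to $f(L)$. Here
$$J_1=(\omega+2\zeta)/\mu\le2\omega,\qquad J_2=(J_1-\omega+\zeta)/\mu\in(0,J_1).$$
By the estimate of Step 2, the process tracks (12) with $d_i=q_i-\lambda x_i$. Up to time $L$, this solution satisfies, with errors $O(\lambda L)$,
$$x_0=\zeta-\mu(\tau\wedge J_1),\qquad x_{-1}=\zeta+\tau\wedge J_1-\mu(\tau\wedge J_2),\qquad x_{-2}=\zeta+\tau\wedge J_2,$$
and $x_i=\zeta$ for all other $i$. Hence $s_i=L$ for $i\ne0$.

After time $J_1$, the three displayed values are $-\omega-\zeta$, $\omega$ and $\zeta+J_2<3\omega$. So $s_0$ reaches $3L/20$ before time $L$, and for large $L$ the solution is then in $\mathcal C_0$. Thus, for arbitrarily large $m_1$, the point $z_{m_1}$ is within $r$ of $\mathcal C_0$ with positive probability. Step 2 completes the proof. ∎

With $a(n)=\rho/(n+1)$ and $b(n)=1/(n+1)$, this example meets every assumption of [3] except $a(n)=o(b(n))$. Combining the results of Sections IV and V gives the following characterisation.

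**Theorem 16.** Let $\gamma\in(1/2,1)$, let Assumption 1 hold, and suppose that $a(n)/b(n)\to\rho\in[0,\infty]$. The following are equivalent.

(i) For every finite MDP with discount factor $\gamma$, every $R>0$, every regular schedule and every initial condition, the iterates (2)–(3) converge almost surely to $\{\hat V\}\times\hat\Theta$.

(ii) $(a(n)+b(n))\log n\to0$ and $\rho\in\{0,\infty\}$.

When they hold, $\|V_{\theta_n}-\hat V\|=O(b(n)\log n)$ almost surely, and $O$ cannot in general be replaced by $o$.

*Proof.* Lemma 4 and Theorem 11 show that (ii) implies (i) and the rate. Suppose that (i) holds. Proposition 13 gives (4) and the sharpness of the rate. Proposition 15 then excludes $0<\rho<\infty$. ∎

## VI. Conclusions

The projected recursions behind the actor-critic and critic-actor algorithms have the same limit and the same sharp bound on the policy error in both orders. Neither square summability nor balanced updates are needed. A guarantee for all MDPs does require step-sizes that are $o(1/\log n)$ and a separation of the two time scales, in one direction or the other.

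Our rates are asymptotic, and we do not give finite-time bounds. The oscillating example needs $\gamma>1/2$, a large radius and a number of states of order $e^{2R}$. We leave open whether intermediate ratios can also fail for small discount factors or small radii.
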